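\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\title{Label consistency of distance vector clustering\\ by sorting the clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance vector clustering groups high-dimension, low-sample size (HDLSS) data by comparing the rows of a distance or inner product matrix.
Terada (2013) showed that, as the dimension grows, it recovers clusters that differ in mean or, with the distance matrix, in variance.
We give a short, self-contained proof.
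Once the clusters are sorted, a single inequality yields the theorem for both matrices and for both the $k$-means and the hierarchical type of the method.
The same inequality shows that the true partition is the unique minimizer of the $k$-means type objective, with probability tending to one.
\end{abstract}

\section{Introduction}\label{sec:1}

In HDLSS data, the nearest neighbor of an object need not belong to its own cluster.
Hall et al.\ (2005) explained why: the scaled distances converge to constants that involve the variances as well as the means.
Borysov et al.\ (2014) studied the effect on classical hierarchical clustering, and Ahn et al.\ (2012) and Yata and Aoshima (2015) developed clustering methods for this regime.

Terada (2013) proposed to compare objects through their rows in the distance matrix $D$ or the inner product matrix $S$.
The main theorem of that paper, its Propositions 2 and 3, is that this method is label consistent when the dimension tends to infinity and the sample size is fixed.
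Its proof quotes the limits of Hall et al.\ (2005) and evaluates the difference of two rows in two kinds of columns.
It then obtains a contradiction from the vanishing of both differences.
This is done once for $D$ and again for $S$.
For the $k$-means type, the proof also uses a lemma whose proof is omitted, and the final passage to the labels is not written out.

The closest later work is that of Sarkar and Ghosh (2020).
They prove perfect clustering for the mean absolute difference of distances, over a wide class of distance functions, by computing the limiting dissimilarity and determining when it vanishes.
Their $k$-means criterion is a sum of pairwise dissimilarities and differs from Terada's.
Rahman et al.\ (2022) bound the fluctuations of the rows of a modified inner product matrix, and take the separation of the expected rows as an assumption.

We keep Terada's intermediate goal, that the row dissimilarity should vanish in the limit exactly within clusters, and reach it more directly.
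The matrix $S$ needs no separation argument of its own, because $-2S$ has the same limiting form as the matrix of squared distances.
After the clusters are sorted, one column separates any two of them, and there are no equations to solve.
The $k$-means statement then follows from the triangle inequality and counting.
The only probabilistic tool is Chebyshev's inequality.

The ingredients are familiar in other settings.
The identity between inner products and squared distances is that of classical scaling (Young and Householder, 1938).
Treating the tightest cluster first is an idea from the learning of Gaussian mixtures (Arora and Kannan, 2005), and the counting step is a standard one for $k$-means.

Section~\ref{sec:2} gives the assumptions and proves the one limit theorem that we need.
Section~\ref{sec:3} describes the method, proves the theorem and adds some complements.
Section~\ref{sec:4} concludes.

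\section{Preliminaries}\label{sec:2}

Let $\cC=\{C_1,\dots,C_K\}$ be the true partition of $\{1,\dots,N\}$.
Put $n_k=|C_k|$, and write $z_i=k$ when $i\in C_k$.
The observations $\bm x_i=(x_{i1},\dots,x_{ip})^T$ are independent.
Those in $C_k$ have a common distribution with mean vector $\bm m_k$ and covariance matrix $\Sigma_k$.
All limits are taken as $p\to\infty$ with $\cC$ fixed.
We work under the conditions of Hall et al.\ (2005):
\begin{description}
\item[\rm (a)] $p^{-1}\|\bm m_k\|^2\to\mu_k^2$;
\item[\rm (b)] $p^{-1}\operatorname{tr}\Sigma_k\to\sigma_k^2$;
\item[\rm (c)] $p^{-1}\|\bm m_k-\bm m_l\|^2\to\delta_{kl}^2$;
\item[\rm (d)] the variables have uniformly bounded fourth moments and, after a permutation, are $\rho$-mixing for functions dominated by quadratics.
\end{description}
From the mixing condition we use only that, for $f(u)=u$ and $f(u)=u^2$,
\[
|\Cov(f(x_{is}),f(x_{it}))|\le\rho(|s-t|)\sqrt{\Var f(x_{is})\,\Var f(x_{it})},
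\qquad \lim_{r\to\infty}\rho(r)=0 .
\]
The list printed in Terada (2013) has misplaced squares in (b) and (c), and leaves the moment bound of Hall et al.\ implicit.
We have stated the conditions in the form required by the limits quoted there.

Put $\eta_{kl}=\lim p^{-1}\langle\bm m_k,\bm m_l\rangle=(\mu_k^2+\mu_l^2-\delta_{kl}^2)/2$.
The next result is a form of the geometric representation of Hall et al.\ (2005), with the usual second moment proof.

\begin{prop}\label{prop:1}
Under {\rm (a)--(d)}, for $i\in C_k$ and $j\in C_l$,
\[
p^{-1}\langle\bm x_i,\bm x_j\rangle\toP\eta_{kl}+\sigma_k^2\,\bm 1\{i=j\}.
\]
\end{prop}

\begin{proof}
The expectations converge to the right side by (a)--(c).
Moreover, $\Cov(x_{is}x_{js},x_{it}x_{jt})=O(\rho(|s-t|))$ uniformly in $s$ and $t$.
For $i=j$ this is immediate from (d), and for $i\ne j$ it follows from (d) because the covariance equals
\[
\Cov(x_{is},x_{it})\,\E[x_{js}x_{jt}]+\E[x_{is}]\,\E[x_{it}]\,\Cov(x_{js},x_{jt}).
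\]
The variance of the left side is therefore $O(p^{-1}\sum_{r<p}\rho(r))=o(1)$, and Chebyshev's inequality applies.
\end{proof}

\section{Distance vector clustering}\label{sec:3}

\subsection{Algorithm and main idea of the proof}

The matrices $D$ and $S$ have entries
\[
d_{ij}=\|\bm x_i-\bm x_j\|,\qquad s_{ij}=\langle\bm x_i-\bm c,\bm x_j-\bm c\rangle .
\]
Terada's algorithm takes $\bm c$ to be the sample mean $\bar{\bm x}$, whereas the limits in its analysis are those for $\bm c=\bm 0$.
We allow either choice.
The method is as follows.
\begin{description}
\item[Step 1.] Let $A=(a_{ij})$ be $D/\sqrt p$ or $-2S/p$.
\item[Step 2.] Form the dissimilarities $\xi_{ij}=\{\sum_{t\ne i,j}(a_{it}-a_{jt})^2\}^{1/2}$.
\item[Step 3.] Run a hierarchical method on $(\xi_{ij})$, or minimize the $k$-means type objective $Q$ defined below.
\end{description}
The factors in Step 1 only multiply $(\xi_{ij})$ and $Q$ by positive constants, so they have no effect on the clustering.

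The idea is easiest to see for $D$.
Given two clusters, stand at a point of the one with the smaller variance.
Seen from there, the members of one's own cluster are strictly closer than those of the other.
The column of $D$ belonging to that point therefore tells the two clusters apart.

\subsection{Theoretical properties}

In Lemma~\ref{lem:1} and Propositions~\ref{prop:2}--\ref{prop:4} we assume (a)--(d), that $n_k\ge2$ for every $k$, and that one of Terada's two conditions holds:
\begin{description}
\item[\rm (D)] the method uses $D$, and for all $k\ne l$ we have $\sigma_k\ne\sigma_l$ or $\delta_{kl}^2>0$;
\item[\rm (S)] the method uses $S$, and for all $k\ne l$ we have $\delta_{kl}^2>0$.
\end{description}

\begin{lemma}\label{lem:1}
There are constants $b_{kl}$ such that $a_{ij}\toP b_{z_iz_j}$ for $i\ne j$, and the clusters can be numbered so that
\begin{equation}\label{eq:key}
b_{kk}<b_{lk}\qquad(k<l).
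\end{equation}
Consequently, $\xi_{ij}$ converges in probability to zero if $z_i=z_j$, and to a positive constant otherwise.
\end{lemma}

\begin{proof}
Let $i\in C_k$, $j\in C_l$ and $i\ne j$.
By Proposition~\ref{prop:1}, $d_{ij}^2/p$ converges in probability to
\begin{equation}\label{eq:form}
\delta_{kl}^2+\tau_k+\tau_l
\end{equation}
with $\tau_k=\sigma_k^2$, and $\|\bm x_i-\bm c\|^2/p$ converges in probability to a constant $r_k$ that depends on $i$ only through $k$.
Since $-2s_{ij}=d_{ij}^2-\|\bm x_i-\bm c\|^2-\|\bm x_j-\bm c\|^2$, the limit of $-2s_{ij}/p$ is also \eqref{eq:form}, now with $\tau_k=\sigma_k^2-r_k$.
Thus $b_{kl}$ is \eqref{eq:form} or its square root.

Number the clusters so that $\tau_1\le\dots\le\tau_K$.
For $k<l$, inequality \eqref{eq:key} says that $\delta_{kl}^2+(\tau_l-\tau_k)>0$.
Both summands are nonnegative, and by hypothesis one is positive.

If $z_i=z_j$, every term of $\xi_{ij}^2$ tends to zero.
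If $z_i=k<l=z_j$, the term of any $t\in C_k\setminus\{i\}$ tends to $(b_{kk}-b_{lk})^2>0$.
\end{proof}

\subsubsection{$K$-means type}

For a nonempty set $P$ of objects, let $\bar a_j(P)$ be the mean of $a_{tj}$ over $t\in P\setminus\{j\}$.
We set an empty mean equal to zero; one may equally well exclude singleton blocks.
For a partition $\cP=\{P_1,\dots,P_K\}$, the objective is
\[
Q(\cP)=\sum_{i=1}^N\min_k q_i(P_k),\qquad q_i(P)=\sum_{j\ne i}\{a_{ij}-\bar a_j(P)\}^2 .
\]
(The divisor of the mean is misprinted in Terada (2013); see Example~\ref{ex:2}.)
Let $\hat\cP=\{\hat P_1,\dots,\hat P_K\}$ minimize $Q$, and give object $i$ a label $\hat z_i$ that minimizes $q_i(\hat P_k)$ over $k$.
Ties may be broken in any way.

\begin{prop}[Terada, 2013, Proposition 2]\label{prop:2}
With probability tending to one, $(\hat z_1,\dots,\hat z_N)$ equals $(z_1,\dots,z_N)$ up to a renaming of the labels.
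\end{prop}

\begin{proof}
For $i\in C_k$ and $j\ne i$, both $a_{ij}$ and $\bar a_j(C_k)$ tend to $b_{kz_j}$, so $Q(\cC)\toP0$.
If two objects $i\ne j$ receive the same label $k$, the triangle inequality gives
\[
\xi_{ij}^2\le 2q_i(\hat P_k)+2q_j(\hat P_k)\le 2Q(\hat\cP)\le 2Q(\cC).
\]
By Lemma~\ref{lem:1}, with probability tending to one no pair from different clusters satisfies this bound.
The $K$ clusters then use disjoint nonempty sets of labels.
As there are only $K$ labels, each cluster uses exactly one.
\end{proof}

\subsubsection{Hierarchical clustering type}

\begin{prop}[Terada, 2013, Proposition 3]\label{prop:3}
We have
\[
\mathbb P\Bigl(\,\max_{i,j\in C_k}\xi_{ij}<\min_{i\in C_k,\,j\in C_l}\xi_{ij}\ \text{ for all }k\ne l\Bigr)\to1 .
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:1}, each of the finitely many maxima tends to zero in probability, and each minimum tends to a positive constant.
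\end{proof}

This completes the proof of the theorem.
Its meaning for the dendrogram is the usual one.
For disjoint nonempty sets $U\subseteq C_k$ and $V\subseteq C_l$, Lemma~\ref{lem:1} shows that their single, complete and average linkages tend to zero if $k=l$, and to positive constants otherwise.
The same holds for Ward's cost $W(U\cup V)-W(U)-W(V)$, where $W(U)=(2|U|)^{-1}\sum_{i,j\in U}\xi_{ij}^2$.
Hence, with probability tending to one, each of these methods merges within clusters for as long as it can, and arrives at $\cC$ when $K$ groups remain.

\subsection{Complements}

Nothing above depends on this subsection.

One may regard the partition $\hat\cP$ itself, rather than the labels $\hat z_i$, as the output of the $k$-means type method.
Because of the inner minimum in $Q$, its consistency does not follow from separation alone.
For instance, the points $-1,-1,0,0,1,1$ on a line are fitted exactly by the means of the wrong blocks $\{-1\}$, $\{-1,0,0,1\}$, $\{1\}$.
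Inequality \eqref{eq:key} settles this reading of the theorem as well.

\begin{prop}\label{prop:4}
With probability tending to one, $\cC$ is the unique minimizer of $Q$ over partitions into $K$ blocks.
\end{prop}

\begin{proof}
There are finitely many partitions, and each $Q(\cP)$ is continuous in the off-diagonal entries of $A$.
Since $Q(\cC)\toP0$, it suffices to put $a_{ij}=b_{z_iz_j}$ and show that $Q(\cP)=0$ forces $\cP=\cC$.
We prove by induction on $k$ that $C_k$ contains a block of $\cP$.
This is enough, since there are only $K$ blocks.

Take $i\in C_k$ and a block $P$ with $q_i(P)=0$.
For every $l$ and every $j\in C_l\setminus\{i\}$,
\begin{equation}\label{eq:sum}
\sum_{t\in P\setminus\{j\}}(b_{z_tl}-b_{kl})=0 .
\end{equation}
Let $l<k$.
If $C_l$ had one member inside $P$ and another outside, their sums in \eqref{eq:sum} would differ by $b_{ll}-b_{kl}\ne0$.
If $C_l\subseteq P$, then $P=C_l$ because $C_l$ contains a block, and the sum would be $(n_l-1)(b_{ll}-b_{kl})\ne0$.
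So $P$ is disjoint from $C_1,\dots,C_{k-1}$.
Now take $l=k$ and $j\in C_k\setminus\{i\}$.
The terms of \eqref{eq:sum} vanish for $z_t=k$ and are positive for $z_t>k$.
Hence $P\subseteq C_k$.
\end{proof}

\begin{example}\label{ex:1}
Use $S$ with $\bm c=\bar{\bm x}$.
Proposition~\ref{prop:1} gives
\[
r_k=\eta_{kk}+\sigma_k^2-\frac2N\Bigl(\sigma_k^2+\sum_{h=1}^K n_h\eta_{kh}\Bigr)+\gamma ,
\]
where $\gamma$ is the limit of $\|\bar{\bm x}\|^2/p$.
If $\delta_{kl}=0$, then $\eta_{kh}=\eta_{lh}$ for all $h$ by the Cauchy--Schwarz inequality, and so
$\tau_k-\tau_l=2(\sigma_k^2-\sigma_l^2)/N$.
The proof of Lemma~\ref{lem:1} needs only $\delta_{kl}^2>0$ or $\tau_k\ne\tau_l$.
For centered data, Propositions~\ref{prop:2}--\ref{prop:4} therefore hold for $S$ under the weaker condition imposed on the clusters in (D), although a pure difference in variance is damped by a factor of order $1/N$.
\end{example}

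\begin{example}\label{ex:2}
In Terada (2013), the sum defining $\bar a_j(P)$ is divided by the block size minus one even when $j\notin P$, in which case it has $|P|$ terms.
This has to be read as a mean, since the theorem is false otherwise.
Indeed, use $D$ with $K=2$, $n_1=n_2=3$ and $\sigma_1^2=\sigma_2^2=1/2$.
At $\delta_{12}=0$ all $b_{kl}$ equal one.
The printed divisor, which requires $|P|\ge2$, then gives
\[
q_i(P)\toP\frac{|\{j\notin P: j\ne i\}|}{(|P|-1)^2}.
\]
The limit of $Q$ is $3$ for block sizes $(3,3)$ and $10/9$ for block sizes $(2,4)$.
In the latter case every object strictly prefers the larger block.
These strict inequalities persist for small $\delta_{12}>0$, so both the partition and the labels would be wrong.
\end{example}

\section{Conclusion}\label{sec:4}

The label consistency of distance vector clustering rests on one observation.
After scaling, squared distances and inner products both have limits of the form $\delta_{kl}^2+\tau_k+\tau_l$, and sorting the clusters by $\tau_k$ gives $b_{kk}<b_{lk}$ for $k<l$.
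This proves Terada's theorem for any number of clusters, for both matrices and for both types of the method.
It also identifies the minimizing partition.
The $k$-means results concern a global minimizer of $Q$, and we make no claim about Lloyd's algorithm from an arbitrary starting point.

\end{document}
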